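\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\dif{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Long-Horizon Investment with Herd Behaviour: When Following a Cautious Expert Leads to Unbounded Relative Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the herding model of Wang and Zhao, in which a follower with exponential utility is penalized for deviating from an expert's Merton strategy. We allow adapted decisions and ask how large a multiple of the follower's own Merton holding can be optimal over a long horizon. Let $a$ be the follower's risk aversion divided by the expert's, and let $\gamma=(2-\rho)r\sigma^2/v^2$, where $\rho$ is the decay rate of the penalty, $r>0$ is the interest rate and $v/\sigma$ is the Sharpe ratio. We prove that the largest multiple over all initial wealths is unbounded in the horizon $T$ if and only if $a<1$ and $\frac12\max(2a-1,0)^2<\gamma\leqslant\frac12$. Thus only a more cautious expert can cause unbounded relative exposure. In this window the multiple grows linearly in $T$, except at $\gamma=\frac12$, where it grows like $\sqrt T$. We find both constants in closed form, together with the limiting decision as a function of scaled wealth. The proofs rest on a conservation law for the follower's risk tolerance whose flux is monotone.
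\end{abstract}

\section{Introduction}
An investor who imitates a cautious expert is expected to become more cautious. Wang and Zhao \cite{WZ} made this precise by adding to the Merton problem \cite{Merton} a time-weighted quadratic penalty, the average deviation from the expert's decision. Their rational decision decomposition writes the follower's holding as a convex combination of the two agents' Merton holdings. The weight, called the investment opinion, obeys a logistic equation whose rate is set by the decay rate of the penalty. Their derivation uses a Gaussian terminal wealth, so it gives the optimum among deterministic decisions. The same solution underlies the regulation model in \cite{WZreg}.

Several works are related. In \cite{WZimit}, holdings outside the interval between the two Merton holdings arise from a different penalty, which acts on rates of change. Quadratic tracking penalties are treated for the mean--variance criterion in \cite{LLP}. Turnpike theorems such as those in \cite{GKRX} give conditions under which long-horizon portfolios approach a power-utility benchmark, but they involve no penalty on the decision. We know of no work on the long-horizon behaviour of the model in \cite{WZ} when the follower may react to his or her wealth.

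In this paper, we ask how much risk such a follower can be led to take. We measure it by the peak exposure $L$, the supremum over initial wealths of the ratio between the optimal initial holding and the follower's own Merton holding. Let $a$ and $\gamma$ be as in the abstract, and let $\tau=v^2T/\sigma^2$. The number $\gamma$ is the logistic rate of \cite{WZ} in these time units. If $a\geqslant1$ or $\gamma\leqslant0$, the holding always lies between the two Merton holdings. If $a<1$ and $\gamma>0$, we prove that there are four regimes as $\tau\to\infty$:
\[
\begin{array}{ll}
1<\lim L\leqslant a/(2a-1) & \text{if }\sqrt{2\gamma}\leqslant 2a-1,\\[2pt]
L\sim K\tau & \text{if }2a-1<\sqrt{2\gamma}<1,\\[2pt]
L\sim(1-a)^2\sqrt{2\tau/\pi} & \text{if }\gamma=\frac12,\\[2pt]
L\to1+(1-a)^2/(2\gamma-1)\quad & \text{if }\gamma>\frac12.
\end{array}
\]
The constant $K>0$ is given by a beta function. In the last three regimes the excess risk is taken in an explicit band of intermediate wealths. Poorer followers asymptotically ignore the expert, and richer ones copy the expert.

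To obtain these results, we use marginal utility as the state variable and show that the risk tolerance solves a viscous conservation law. Equations for the risk tolerance go back to Black (see \cite{KZ}), and quasilinear equations and travelling waves for the risk aversion in constrained problems appear in \cite{IS,KS}. The key fact here is that the flux is monotone in the state variable, which reduces most of the analysis to first-order differential inequalities. The limiting flux is selected by a rule analogous to the extremal current principle for driven diffusive systems \cite{Krug,PS}. We prove this rule directly for our equation.

Section \ref{sec:problem} states the problem, and Section \ref{sec:solution} constructs the optimal decision. Section \ref{sec:analysis} contains the long-horizon results. Section \ref{sec:example} evaluates them for the market of \cite{WZ}, and Section \ref{sec:conclusion} concludes.

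\section{Problem Formulation}\label{sec:problem}
\subsection{The Herding Problem with Adapted Decisions}
The interest rate $r$, the excess return rate $v$ and the volatility $\sigma$ are positive constants, and $W$ is a Brownian motion on a filtered probability space. The follower and the expert have risk aversion coefficients $\alpha_1,\alpha_2>0$. Their rational (Merton) decisions are
\[
\bar P_i(t)=\frac{v}{\alpha_i\sigma^2}\e^{r(t-T)},\qquad i=1,2.
\]
Given a herd coefficient $\theta>0$ and a decay rate $\rho\geqslant0$, the follower solves the problem of \cite{WZ}:
\begin{align*}
\textbf{Problem 1.}\quad&\sup_{P_1}\ \E\left[-\frac{\e^{-\alpha_1X_1(T)}}{\alpha_1}-\frac\theta2\int_0^T\e^{\rho r(T-t)}[P_1(t)-\bar P_2(t)]^2\dif t\right]\\
\text{s.t.}\quad&\dif X_1=(rX_1+vP_1)\dif t+\sigma P_1\dif W,\qquad X_1(0)=x_1\in\mathbb R.
\end{align*}
We admit all progressively measurable $P_1$ with $\E\int_0^TP_1^2\dif t<\infty$. These are exactly the decisions with a finite expected penalty. Theorem \ref{th:opt} shows that there is a unique optimal decision $P_1^*$ and that it has continuous paths.

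\begin{definition}
The peak exposure is $L:=\sup_{x_1\in\mathbb R}P_1^*(0)/\bar P_1(0)$.
\end{definition}

Thus $Lv/(\alpha_1\sigma^2)$ is the supremum of $\e^{rT}P_1^*(0)$, the initial holding measured in money of date $T$.

\subsection{Normalization}
Put $\kappa=v^2/\sigma^2$ and
\[
a=\frac{\alpha_1}{\alpha_2},\quad \gamma=\frac{(2-\rho)r}{\kappa},\quad c=\frac12-\gamma,\quad\vartheta=\frac{\theta}{\alpha_1\sigma^2},\quad\tau=\kappa T,\quad y=\alpha_1\e^{rT}x_1 .
\]
In the time $s=\kappa t$, let $Y_s=\alpha_1\e^{r(T-t)}X_1(t)$, $u_s=P_1(t)/\bar P_1(t)$, $B_s=\sqrt\kappa\,W(t)$ and $k_s=\vartheta\e^{-\gamma(\tau-s)}$. Multiplying the objective by $-\alpha_1$ gives the equivalent problem
\begin{align*}
\textbf{Problem 2.}\quad&\inf_u\ \E\left[\e^{-Y_\tau}+\frac12\int_0^\tau k_s(u_s-a)^2\dif s\right]\\
\text{s.t.}\quad&\dif Y_s=u_s(\dif s+\dif B_s),\qquad Y_0=y.
\end{align*}
The follower's rational decision is now $u=1$, and the expert's is $u=a$. We write $x^\pm=\max(\pm x,0)$.

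\section{Solution by a Conservation Law}\label{sec:solution}
We use a variable $\xi\in\mathbb R$ and always write $m=\e^\xi$. For $R>0$, define
\begin{equation}\label{eq:defs}
z=\frac{R}{m+R},\qquad\beta=\frac{m+a}{m+R},\qquad u=\beta R=(m+a)z,\qquad j(m,R)=cR-\frac R2(1-\beta)^2 .
\end{equation}
Then $1-\beta=(R-a)/(m+R)$ and $u-a=m(1-\beta)$. Consider the Cauchy problem
\begin{equation}\label{eq:pde}
R_\tau=J_\xi,\qquad J:=\tfrac12\beta^2R_\xi+j(m,R),\qquad R(0,\xi)=1 .
\end{equation}
Along a solution, $z$, $\beta$, $u$ and the flux $J$ are functions of $(\tau,\xi)$. Since $j=R(\beta-\beta^2/2-\gamma)$, differentiation gives a second form of the flux:
\begin{equation}\label{eq:flux}
J=\tfrac12w_m-\gamma R,\qquad w:=(m+a)^2z=(m+a)u .
\end{equation}

\begin{theorem}\label{th:pde}
Problem \eqref{eq:pde} has a unique smooth solution $R\geqslant1$ that is bounded, with all its derivatives, on each strip $[0,\tau_0]\times\mathbb R$. On each strip, $0\leqslant R_\tau\leqslant C\e^{-|\xi|}$ for some $C$. For each $\tau$, we have $R(\tau,\pm\infty)=1$, the flux is nondecreasing in $\xi$, and
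\begin{equation}\label{eq:bounds}
J_-:=c-\tfrac12(1-a)^2=J(\tau,-\infty)\leqslant J(\tau,\xi)\leqslant J(\tau,+\infty)=c .
\end{equation}
\end{theorem}

\begin{proof}
We use the following case of \cite[Ch.~V, Thm.~8.1]{LSU}, combined with the Schauder estimates in \cite[Ch.~IV]{LSU}. Suppose that $A$ and $F$ are smooth and bounded with all their derivatives, and that $\inf A>0$. Then $R_\tau=(A(\xi,R)R_\xi+F(\xi,R))_\xi$ with constant initial data has a smooth solution that is bounded with all its derivatives on each strip.

The term of \eqref{eq:pde} that contains no derivative of $R$ is
\begin{equation}\label{eq:source}
m\,\partial_mj(m,R)=\frac{mR(R-a)^2}{(m+R)^3}.
\end{equation}
For $R\geqslant\frac12$, it lies in $[0,C_0R]$ with $C_0=(1+2a)^2$. In $\beta$ and $j$, replace $R$ by a smooth cutoff $\chi(R)\geqslant\frac12$ that is constant for large $|R|$, equals $R$ on $[1,\e^{C_0\tau_0}]$, and is at most $R$ on $[1,\infty)$. The quoted result applies, and the maximum principle gives $1\leqslant R\leqslant\e^{C_0\tau}$. Hence the cutoff is inactive up to time $\tau_0$. The difference of two solutions satisfies a linear parabolic equation with bounded coefficients. This gives comparison and uniqueness, and therefore a global solution.

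The derivative $R_\tau$ also solves a homogeneous linear parabolic equation with bounded coefficients. Its initial value is $(1-a)^2m/(1+m)^3$. Comparison with $0$ and with $C\e^{C\tau}/\cosh\xi$ gives the bound on $R_\tau$. Thus $J_\xi\geqslant0$ and $R(\tau,\pm\infty)=1$. Because $R_{\xi\xi}$ is bounded, $R_\xi\to0$ as $\xi\to\pm\infty$, and \eqref{eq:bounds} follows.
\end{proof}

Integrating \eqref{eq:pde}, we may define
\begin{equation}\label{eq:Q}
Q(\tau,\xi):=\int_\xi^\infty[R(\tau,\xi')-1]\dif\xi'=\int_0^\tau[c-J(s,\xi)]\dif s,\qquad
\mathcal Y(\tau,\xi):=Q(\tau,\xi)-\xi-c\tau-\ln\vartheta .
\end{equation}
Then $\mathcal Y_\tau=-J$ and $\mathcal Y_\xi=-R$, so $\mathcal Y(\tau,\cdot)$ is a decreasing bijection of $\mathbb R$.

\begin{theorem}\label{th:opt}
Problem 2 has a unique optimal decision, up to null sets. It is $u_s^*=u(\tau-s,\xi_s)$, where $\xi_s$ is determined by the current wealth through $\mathcal Y(\tau-s,\xi_s)=Y_s^*$. Moreover, $k_s\e^{\xi_s}=\E[\e^{-Y^*_\tau}\,|\,\mathcal F_s]$.
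\end{theorem}

\begin{proof}
Choose $\xi_0$ with $\mathcal Y(\tau,\xi_0)=y$ and solve
\[
\dif\xi_s=-(\gamma+\beta^2/2)\dif s-\beta\,\dif B_s,\qquad\beta=\beta(\tau-s,\xi_s).
\]
The coefficients are bounded and Lipschitz. By It\^o's formula, $Y^*_s:=\mathcal Y(\tau-s,\xi_s)$ has volatility $\beta R$ and drift $J+R(\gamma+\beta^2/2)-\beta^2R_\xi/2=\beta R$. So $Y^*$ is the wealth generated by the bounded decision $u^*$. The process $\eta_s:=k_s\e^{\xi_s}$ satisfies $\dif\eta=-\beta\eta\,\dif B$. It is a square-integrable martingale, and $\eta_\tau=\e^{-Y^*_\tau}$.

We conclude by the usual convexity argument. For an admissible decision $u^*+\delta$ with wealth $Y$,
\[
\E[\e^{-Y_\tau}-\e^{-Y_\tau^*}]\geqslant-\E\left[\eta_\tau\int_0^\tau\delta\,(\dif s+\dif B)\right]=-\E\int_0^\tau\eta(1-\beta)\delta\,\dif s=-\E\int_0^\tau k(u^*-a)\delta\,\dif s .
\]
Hence the cost of $u^*+\delta$ exceeds that of $u^*$ by at least $\frac12\E\int_0^\tau k\delta^2\dif s$.
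\end{proof}

The marginal utility $\eta_s$ is the conditional version of the integral constant of \cite{WZ}, and $R=-\mathcal Y_\xi$ is the follower's risk tolerance. We have $u=(1-z)R+za$. Freezing $R$ at $1$ and $\eta_s$ at a constant gives the form of the decomposition in \cite{WZ}, with investment opinion $m/(m+1)$.

By Theorem \ref{th:opt}, $L=L(\tau)=\sup_\xi u(\tau,\xi)$. This is nondecreasing in $\tau$, because $u$ increases with $R$. The parameters $x_1$ and $\theta$ enter only through $y+\ln\vartheta$. Therefore $L$ is also the supremum of $P_1^*(0)/\bar P_1(0)$ over all herd coefficients at any fixed initial wealth.

\section{Impact of Herd Behaviour over Long Horizons}\label{sec:analysis}
\subsection{Cases without Excess Exposure}

\begin{theorem}\label{th:convex}
If $a\geqslant1$, then $1\leqslant u\leqslant a$. If $a<1$ and $\gamma\leqslant0$, then $a<u<1$.
\end{theorem}

\begin{proof}
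The constant $a$ solves the equation in \eqref{eq:pde}. If $a\geqslant1$, comparison gives $1\leqslant R\leqslant a$, so $u=(1-z)R+za\in[1,a]$. If $a<1$, the same formula gives $u>a$. If also $\gamma\leqslant0$, then \eqref{eq:flux} and \eqref{eq:bounds} give $w_m\leqslant1+2\gamma(R-1)\leqslant1$. Since $w\to a^2$ as $m\to0$, we obtain $u\leqslant(m+a^2)/(m+a)<1$.
\end{proof}

\textbf{For the rest of this section, we assume that $a<1$ and $\gamma>0$.} Then $0<1-\beta<z$ and $a<u<R$. From now on, $C$ denotes positive constants that depend only on $a$ and $\gamma$. Put
\[
g=\sqrt{2\gamma},\qquad\Delta=\tfrac12\Big[(1-a)^2-\big((a-g)^+\big)^2\Big]^+ .
\]
Note that $\Delta>0$ if and only if $g>2a-1$.

\subsection{The Limiting Flux}
By \eqref{eq:bounds}, the total excess risk tolerance $\int(R-1)\dif\xi$ equals $(1-a)^2\tau/2$. The next theorem finds how much of it moves towards large $\xi$.

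\begin{theorem}\label{th:flux}
For all $\tau$ and $\xi$,
\begin{equation}\label{eq:local}
R\leqslant1+(m+a^2/2)/\gamma .
\end{equation}
As $\tau\to\infty$, $R$ increases locally uniformly to a solution $R_\infty$ of
\begin{equation}\label{eq:stat}
\tfrac12\beta^2R_\xi+j(m,R)=c-\Delta ,
\end{equation}
and $Q(\tau,\xi)/\tau\to\Delta$ for every fixed $\xi$. If $c>0$ and $\Delta>0$, then $R_\infty$ is unbounded.
\end{theorem}

\begin{proof}
Let $n=R/m=z/(1-z)$. By \eqref{eq:flux} and \eqref{eq:bounds},
\begin{equation}\label{eq:z}
\tfrac12(m+a)^2z_m=J+\gamma mn-(m+a)z\geqslant m(\gamma n-1)-\gamma-a^2/2 .
\end{equation}
If the right side were positive at some $m$, then $n$ would increase and the right side would stay positive for all larger $m$. This contradicts $R(\tau,\infty)=1$, and \eqref{eq:local} follows. In particular,
\begin{equation}\label{eq:beta}
\beta\geqslant1/C\ \text{ everywhere},\qquad 1-z\geqslant1/C\ \text{ for }\xi\geqslant0 .
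\end{equation}
So $R_\xi=2(J-j)/\beta^2$ is locally bounded uniformly in $\tau$, and $R$ increases locally uniformly to a limit $R_\infty$.

Integrate \eqref{eq:flux} between $1$ and $m$, and average over times in $[0,\tau]$. The terms containing $w$ and $R$ converge. The time average of $J$ is $c-Q/\tau$, and $Q(\tau,\xi)-Q(\tau,0)$ is locally bounded uniformly in $\tau$. Hence $c-Q(\tau,\xi)/\tau$ converges to a constant $J_\infty\in[J_-,c]$, and $R_\infty$ is a $C^1$ solution of \eqref{eq:stat} with right side $J_\infty$.

The function $j(0,R)=a-a^2/(2R)-\gamma R$ attains its maximum $j^*$ over $R\geqslant1$ at $R=\max(1,a/g)$. Direct calculation gives $\min(c,j^*)=c-\Delta$. It remains to identify $J_\infty$ with this number.

First, $J_\infty\leqslant j^*$. Indeed, $R_\infty$ is bounded for $\xi\leqslant0$, so $j(m,R_\infty)\leqslant j^*+o(1)$ as $\xi\to-\infty$. If $J_\infty>j^*$, then $R_\infty'$ has a positive lower bound near $-\infty$, which contradicts $R_\infty\geqslant1$.

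Second, if $c>0$ and $J_\infty<c$, then $R_\infty$ is unbounded. Otherwise $j(m,R_\infty)=cR_\infty+o(1)\geqslant c+o(1)$ as $\xi\to\infty$. Then $R_\infty'$ has a negative upper bound near $+\infty$, which again contradicts $R_\infty\geqslant1$.

Finally, we show that $J_\infty\geqslant\min(c,j^*)$. If $g\geqslant a$, then $j^*=J_-$ and this is clear. Let $g<a$, so that $c>0$, and suppose that $J_\infty<c$. By the second step, there is $\xi_0$ with $R(s,\xi_0)>a/g$ for all large $s$. At the first point $\xi_1<\xi_0$ where $R(s,\cdot)$ equals $a/g$, we have $R_\xi\geqslant0$. The monotonicity of the flux and \eqref{eq:source} give
\[
J(s,\xi_0)\geqslant J(s,\xi_1)\geqslant j(\e^{\xi_1},a/g)\geqslant j^* .
\]
Averaging in time yields $J_\infty\geqslant j^*$.
\end{proof}

\subsection{Influence of the Decay Rate}
\subsubsection{Bounded excess exposure}

\begin{theorem}\label{th:bounded}
If $g\leqslant2a-1$, then $R<a/(2a-1)$ and $1<\lim_{\tau\to\infty}L(\tau)\leqslant a/(2a-1)$. If $\gamma>\frac12$, then $R\leqslant R^*$ and $\lim_{\tau\to\infty}L(\tau)=R^*$, where
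\[
R^*:=1+\frac{(1-a)^2}{2\gamma-1}.
\]
\end{theorem}

\begin{proof}
By monotonicity, $\lim L=\sup u_\infty$, where $u_\infty$ corresponds to $R_\infty$.

Let $g\leqslant2a-1$ and $R_1=a/(2a-1)>1$. Then
\[
j(m,R_1)-c>j(0,R_1)-c=\tfrac12(R_1-1)\big[(2a-1)^2-g^2\big]\geqslant0 .
\]
Since $J\leqslant c$, we have $R_\xi<0$ wherever $R=R_1$. As $R(\tau,-\infty)=1$, this gives $R<R_1$. Here $\Delta=0$, so \eqref{eq:stat} gives $\beta^2R_\infty'/2>-c(R_\infty-1)$. Thus $R_\infty$ cannot attain its lower bound $1$. Since $2c/\beta^2\to1-2\gamma$, we also get $R_\infty-1\geqslant m^{\gamma-1}/C$ for large $m$. By \eqref{eq:flux},
\[
(m+a)u_\infty=a^2+m+2\gamma\int_0^m(R_\infty-1)\dif m' .
\]
The integral tends to infinity, so $u_\infty>1$ for large $m$.

Now let $\gamma>\frac12$. Then $c<0$ and $cR^*=J_-=c-\Delta$. Wherever $R>R^*$, we have $j\leqslant cR<J_-\leqslant J$, and so $R_\xi>0$. As $R(\tau,\infty)=1$, this gives $R\leqslant R^*$. For $\xi\to\infty$, equation \eqref{eq:stat} reads
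\begin{equation}\label{eq:unstable}
R_\xi=2|c|(R-R^*)+o(1).
\end{equation}
This implies $R(\xi)-R^*=\e^{-2|c|\ell}[R(\xi+\ell)-R^*]+o(1)$ for each fixed $\ell>0$. Since $R_\infty$ is bounded and $\ell$ is arbitrary, $R_\infty\to R^*$. Hence $u_\infty\to R^*$ as $\xi\to\infty$.
\end{proof}

\subsubsection{Linear growth}
For $\gamma<\frac12$, put $b=1-\gamma$ and $p=1/(2b)\in(\frac12,1)$. Consider the beta density $\psi$ and the function $G$ given on $(0,1)$ by
\[
\psi(q)=\frac{q^{-p}(1-q)^{p-1/2}}{\mathrm B(1-p,p+\frac12)},\qquad G(q)=\int_0^q\psi(q')\dif q'-2q\psi(q).
\]

\begin{theorem}\label{th:linear}
Let $2a-1<g<1$. Then $R\leqslant C\tau$ for $\tau\geqslant1$, and
\begin{equation}\label{eq:K}
\lim_{\tau\to\infty}\frac{L(\tau)}\tau=K:=2\gamma\Delta\,\frac{(2-2p)^{1-p}(2p-1)^{p-1/2}}{\mathrm B(1-p,p+\frac12)}>0 .
\end{equation}
The function $G$ is an increasing bijection of $(0,1)$. If $\theta$ is fixed and $y/\tau\to-c+\Delta G(q)$ for some $q\in(0,1)$, then $u_0^*/\tau\to2\gamma\Delta\,q\psi(q)$.
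\end{theorem}

\begin{proof}
\emph{Step 1: location of the peak.} We have $0<2c<b$. Wherever $z\leqslant2c$, the bounds $J\leqslant c$ and $0<1-\beta<z$, together with $c-2c^2=2c\gamma$, give
\begin{equation}\label{eq:tail}
\tfrac12\beta^2R_\xi\leqslant c-cR+\tfrac12Rz^2\leqslant\min\left\{c-2c\gamma R,\ -2c\gamma(R-1)+\tfrac12z^2\right\}.
\end{equation}
The same holds for $R_\infty$ and the corresponding $z_\infty$. If $z_\infty\leqslant2c$ for all large $\xi$, then \eqref{eq:tail} makes $R_\infty$ bounded, contrary to Theorem \ref{th:flux}. So $z_\infty>2c$ at arbitrarily large $\xi$. Let $\xi^\tau$ be the largest point where $z(\tau,\cdot)=2c$, which exists because $z(\tau,-\infty)=1$ and $z(\tau,\infty)=0$. It follows that $\xi^\tau\to\infty$. Write $\lambda=\exp(\xi^\tau)$ and $\xi=\xi^\tau+x$.

\emph{Step 2: the limiting shape.} The equality in \eqref{eq:z}, with \eqref{eq:bounds} and \eqref{eq:beta}, gives
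\[
z_\xi=f(z)+O(\e^{-\xi}),\qquad f(z):=-\frac{2z(b-z)}{1-z},
\]
for $\xi\geqslant0$, uniformly in $\tau$. Let $\zeta$ solve $\zeta'=f(\zeta)$ with $\zeta(0)=2c$. It decreases from $b$ to $0$. By Gronwall's inequality, $z(\tau,\xi^\tau+x)\to\zeta(x)$ locally uniformly in $x$. Therefore, also locally uniformly,
\begin{equation}\label{eq:shape}
\frac{R-1}\lambda\to N(x):=\frac{\e^x\zeta}{1-\zeta},\qquad\frac u\lambda\to\e^x\zeta .
\end{equation}

\emph{Step 3: the scale.} For $-\xi^\tau\leqslant x\leqslant0$, \eqref{eq:local} gives $R\leqslant C\lambda\e^x$. For $x\geqslant0$, the first bound in \eqref{eq:tail} gives $R\leqslant C\lambda$, and hence $z\leqslant C\e^{-x}$. The second bound then gives $R_\xi\leqslant-4c\gamma(R-1)+C\e^{-2x}$. Since $4c\gamma<1$, we conclude that
\begin{equation}\label{eq:dom}
R-1\leqslant C\lambda\e^{-4c\gamma|x|}\quad\text{for }\xi\geqslant0,\qquad R\leqslant C\quad\text{for }\xi\leqslant0 .
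\end{equation}
By dominated convergence, $Q(\tau,\xi^\tau+x)/\lambda\to\int_x^\infty N$ and $Q(\tau,0)/\lambda\to I:=\int_{\mathbb R}N$. Theorem \ref{th:flux} now yields $\lambda\sim\Delta\tau/I$. In particular, $R\leqslant C\tau$ and $\xi^\tau=O(\ln\tau)$.

\emph{Step 4: the constants.} Put $q=\zeta/b$. The equation for $\zeta$ reads
\[
\dif x=-\left[\frac pq+\frac{p-1/2}{1-q}\right]\dif q ,
\]
so $\e^x=C_1\psi(q)$ for a constant $C_1>0$. It also gives $2\gamma N=(\e^x\zeta)'+\e^x\zeta$. Integrating by parts, and using $q\psi(q)\to0$ at both endpoints, we obtain
\[
\int_x^\infty N=\frac{bC_1}{2\gamma}G(q),\qquad I=\frac{bC_1}{2\gamma}.
\]
As $N>0$, the function $G$ is an increasing bijection of $(0,1)$. By \eqref{eq:Q} and \eqref{eq:shape},
\[
\frac{\mathcal Y(\tau,\xi^\tau+x)}\tau\to-c+\Delta G(q),\qquad\frac{u(\tau,\xi^\tau+x)}\tau\to2\gamma\Delta\,q\psi(q),
\]
locally uniformly in $x$. Since $\mathcal Y$ is monotone and its limit is strictly monotone, the statement about $u_0^*$ follows. By \eqref{eq:dom}, large $|x|$ does not contribute to the supremum of $u/\tau$. The maximum of $q\psi(q)$ is attained at $q=2-2p$, which gives \eqref{eq:K}.
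\end{proof}

Two consequences are worth noting. First, if $a-a^2/2<\gamma<\frac12$, then $0<c<\Delta$, and Theorem \ref{th:linear} applies to $y=0$. In this range, a follower with zero initial wealth and any fixed herd coefficient starts with a multiple of the Merton holding that is of order $T$.

Second, the large position is short-lived. Because $\eta$ is a martingale,
\[
0<\E[u_s^*-a]\leqslant\E\e^{\xi_s}=\e^{\xi_0-\gamma s},
\]
and $\e^{\xi_0}=O(\tau)$ for the wealths in Theorem \ref{th:linear}. The follower deviates heavily while the weight $k_s$ is small, and is close to the expert in mean after a time of order $\ln\tau$.

\subsubsection{The critical decay rate}
Let $H(x)=\int_0^1\operatorname{erfc}(x/\sqrt{2s})\,\dif s$ for $x\geqslant0$. This function decreases from $1$ to $0$ and has a bounded second derivative. The maximum of $|H'|$ is $|H'(0)|=2\sqrt{2/\pi}$.

\begin{theorem}\label{th:critical}
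Let $\gamma=\frac12$, so that $\Delta=(1-a)^2/2$. Then $R\leqslant C\sqrt\tau$ for $\tau\geqslant1$, and
\[
L(\tau)\sim(1-a)^2\sqrt{2\tau/\pi}\qquad\text{as }\tau\to\infty .
\]
If $\theta$ is fixed and $y/\tau\to\Delta H(x)$ for some $x>0$, then $u_0^*/\sqrt\tau\to\Delta|H'(x)|$.
\end{theorem}

\begin{proof}
Here $c=0$, $j\leqslant0$ and $-\Delta\leqslant J\leqslant0$. By \eqref{eq:beta}, $R_\xi\geqslant-C$. Hence $(R-1)^2\leqslant2CQ\leqslant2C\Delta\tau$, which is the bound on $R$.

Consider the region $0\leqslant s\leqslant\tau$, $\xi\geqslant\ln\tau$. There $1-\beta\leqslant R/m\leqslant C\tau^{-1/2}$, so $|j|\leqslant C\tau^{-1/2}$ and $|R_\xi|\leqslant C$. Since $Q_{\xi\xi}=-R_\xi$,
\[
Q_s=-J=\tfrac12Q_{\xi\xi}+O(\tau^{-1/2}),\qquad Q(0,\xi)=0 .
\]
On the boundary, Theorem \ref{th:flux} gives $Q(s,\ln\tau)=Q(s,0)+O(\sqrt\tau\ln\tau)=\Delta s+o(\tau)$, uniformly in $s\leqslant\tau$. We compare $Q$ with the bounded solution of the heat equation on this region that has initial value $0$ and boundary value $\Delta s$. The maximum principle yields
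\[
\tau^{-1}Q(\tau,\ln\tau+x\sqrt\tau)\to\Delta H(x)\qquad\text{uniformly in }x\geqslant0 .
\]
The second $x$-derivative of the left side is $-R_\xi$, which is bounded. So the first derivatives also converge uniformly, that is,
\[
\tau^{-1/2}R(\tau,\ln\tau+x\sqrt\tau)\to\Delta|H'(x)| .
\]
The same holds for $u$, because $\beta\to1$ uniformly in this region. For $\xi\leqslant\ln\tau$, the bounds $R_\xi\geqslant-C$ and \eqref{eq:local} give $u<R\leqslant R(\tau,\ln\tau)+C(1+\ln\tau)$. This proves the formula for $L$. The last statement follows from $\mathcal Y(\tau,\ln\tau+x\sqrt\tau)/\tau\to\Delta H(x)$ and monotonicity.
\end{proof}

Theorems \ref{th:convex} and \ref{th:bounded}--\ref{th:critical} cover all $a>0$ and all $\gamma$. They show that the peak exposure is unbounded in the horizon if and only if
\[
\alpha_1<\alpha_2\qquad\text{and}\qquad\left[\left(\frac{2\alpha_1}{\alpha_2}-1\right)^+\right]^2<\frac{2(2-\rho)r\sigma^2}{v^2}\leqslant1 .
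\]

\subsection{Influence of the Initial Wealth}
Theorems \ref{th:linear} and \ref{th:critical} describe the band $-c^+<y/\tau<\Delta-c$ when $\gamma\leqslant\frac12$. This band is empty when $g\leqslant2a-1$. We now treat the wealths on either side of it, and the band itself when $\gamma>\frac12$.

\begin{theorem}\label{th:wealth}
Let $\theta$ be fixed, $\tau\to\infty$ and $y/\tau\to\omega\in\mathbb R$.
\begin{enumerate}
\item[(i)] If $\omega>\Delta-c$, then $u_0^*\to a$.
\item[(ii)] If $\omega<-c^+$, then $u_0^*\to1$.
\item[(iii)] If $\gamma>\frac12$ and $0<\omega<\Delta-c$, then $u_0^*\to R^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi_0$ solve $\mathcal Y(\tau,\xi_0)=y$.

(i) For each fixed $\xi$, Theorem \ref{th:flux} gives $\mathcal Y(\tau,\xi)/\tau\to\Delta-c$. Hence $\xi_0\to-\infty$, and $0<u_0^*-a<\e^{\xi_0}\to0$.

(ii) By Theorems \ref{th:bounded}--\ref{th:critical}, $R\leqslant C\tau$ at all times $s\leqslant\tau$. Hence $|R_\xi|\leqslant C\tau$ by \eqref{eq:bounds} and \eqref{eq:beta}. For $\xi\geqslant5\ln\tau$ we have $1-\beta\leqslant C\tau^{-4}$, and therefore
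\[
Q_s=c-J=\tfrac12Q_{\xi\xi}+cQ_\xi+O(\tau^{-3}),\qquad0\leqslant Q\leqslant\tau .
\]
Fix $\varepsilon>0$. A Brownian motion with drift $c$ that starts above $(c^-+\varepsilon)\tau$ reaches $5\ln\tau$ before time $\tau$ with exponentially small probability. The Feynman--Kac formula thus gives
\begin{equation}\label{eq:far}
Q(\tau,\xi)=O(\tau^{-2})\qquad\text{uniformly in }\xi\geqslant(c^-+\varepsilon)\tau .
\end{equation}
The bound on $R_\xi$ implies $(R-1)^2\leqslant C\tau Q$. So $R\to1$ and $u\to1$ uniformly in this range. By \eqref{eq:Q}, $\liminf\xi_0/\tau\geqslant-\omega-c>c^-$, which proves (ii).

(iii) Here $\Delta=|c|(R^*-1)$ and $\Delta-c=|c|R^*$. Since $R\leqslant R^*$, \eqref{eq:far} gives $Q(\tau,|c|\tau)=o(\tau)$. Together with $Q(\tau,0)\sim\Delta\tau$, this yields
\begin{equation}\label{eq:plateau}
\int_0^{|c|\tau}|R^*-R|\,\dif\xi=o(\tau).
\end{equation}
Hence $\mathcal Y(\tau,h\tau)/\tau\to R^*(|c|-h)$ for $0\leqslant h\leqslant|c|$, and $\xi_0/\tau\to h_0\in(0,|c|)$. Choose $h_1\in(h_0,|c|)$. For $\xi\geqslant\xi_0$, we have $J=R_\xi/2+cR+o(1)$ uniformly. Average this over $[h_1\tau,|c|\tau]$. By \eqref{eq:plateau} and the monotonicity of the flux, $J(\tau,h_1\tau)\leqslant cR^*+o(1)=J_-+o(1)$. Thus $J=J_-+o(1)$ on $[\xi_0,h_1\tau]$, and \eqref{eq:unstable} holds there. As in the proof of Theorem \ref{th:bounded}, $R(\tau,\xi_0)\to R^*$, and so $u_0^*\to R^*$.
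\end{proof}

\section{Numerical Example}\label{sec:example}
We evaluate the formulas for the parameters of \cite{WZ}: $r=0.04$, $v=0.03$, $\sigma=0.17$, $\alpha_1=0.2$ and $\alpha_2=0.4$. Then $a=\frac12$ and $\gamma\approx1.284(2-\rho)$, and the critical decay rate is $\rho_c\approx1.611$.

For $\rho\geqslant2$, the decision stays between the two rational decisions. For $\rho_c<\rho<2$, the peak exposure grows linearly. For example, $\gamma=0.4$, or $\rho\approx1.689$, gives $K\approx0.013$. If $\rho$ lies between $\rho_c$ and about $1.708$, linear growth occurs at the initial wealth $x_1=0$ used in \cite{WZ}. For the undiscounted penalty $\rho=0$, the peak exposure increases to $R^*\approx1.060$, which is therefore the best bound valid for all horizons.

The fifty-year horizon of \cite{WZ} corresponds to only $\tau\approx1.56$. The growth rates are limits as $\tau\to\infty$ and should not be read as estimates at that horizon.

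\section{Conclusion}\label{sec:conclusion}
We determined when herd behaviour with adapted decisions makes the follower's peak exposure unbounded in the horizon. This happens exactly when the expert is the more cautious agent and the decay rate lies in an explicit window. The growth is linear inside the window and of square-root order at its closed end, and we found the constants and the wealth profiles in both cases. We have not obtained rates of convergence, the limiting decisions at the endpoints of the wealth band, or a closed form for $\lim L$ when $0<\sqrt{2\gamma}\leqslant2a-1<1$.

\begin{thebibliography}{99}
\bibitem{WZ} H. Wang and H. V. Zhao, ``Optimal investment with herd behaviour using rational decision decomposition,'' in \emph{Proc. 43rd Chinese Control Conference}, 2024, pp. 1645--1651. arXiv:2401.07183.
\bibitem{Merton} R. C. Merton, ``Lifetime portfolio selection under uncertainty: The continuous-time case,'' \emph{Rev. Econ. Stat.}, vol. 51, pp. 247--257, 1969.
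\bibitem{WZreg} H. Wang and H. V. Zhao, ``Mechanism design for investment regulation under herding,'' arXiv:2604.11100, 2026.
\bibitem{WZimit} H. Wang and H. V. Zhao, ``Optimal investment under the influence of decision-changing imitation,'' arXiv:2409.10933, 2024.
\bibitem{LLP} W. Lefebvre, G. Loeper, and H. Pham, ``Mean-variance portfolio selection with tracking error penalization,'' arXiv:2009.08214, 2020.
\bibitem{GKRX} P. Guasoni, C. Kardaras, S. Robertson, and H. Xing, ``Abstract, classic, and explicit turnpikes,'' \emph{Finance Stoch.}, vol. 18, pp. 75--114, 2014.
\bibitem{KZ} S. K\"allblad and T. Zariphopoulou, ``On the Black's equation for the risk tolerance function,'' arXiv:1705.07472, 2017.
\bibitem{IS} N. Ishimura and D. \v{S}ev\v{c}ovi\v{c}, ``On traveling wave solutions to Hamilton--Jacobi--Bellman equation with inequality constraints,'' arXiv:1108.1035, 2011.
\bibitem{KS} S. Kilianov\'a and D. \v{S}ev\v{c}ovi\v{c}, ``Transformation method for solving Hamilton--Jacobi--Bellman equation for constrained dynamic stochastic optimal allocation problem,'' arXiv:1307.3672, 2013.
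\bibitem{Krug} J. Krug, ``Boundary-induced phase transitions in driven diffusive systems,'' \emph{Phys. Rev. Lett.}, vol. 67, pp. 1882--1885, 1991.
\bibitem{PS} V. Popkov and G. M. Sch\"utz, ``Steady-state selection in driven diffusive systems with open boundaries,'' \emph{Europhys. Lett.}, vol. 48, pp. 257--263, 1999.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\end{thebibliography}

\end{document}
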